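\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Constructing simple polytopes whose graphs\\ approximate or contract to a given graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hähnle obtained the strong adjacency and end-point count properties for subset partition graphs by subdividing edges. He left open how to keep dimension reduction when the graph has cycles, and which graph structures are relevant at all. We study these questions for convex polytopes, which have all three properties.

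Let $G$ be a connected graph of diameter $D$ whose adjacency relation is computed by a Boolean circuit of size $s$; it may have exponentially many vertices. We construct a simple polytope with $\mathrm{poly}(s,D,\ell)$ facets whose graph has the same distances as the $\ell$-fold subdivision of $G$, up to an additive error $\mathrm{poly}(s,D,\log\ell)$.

Without any assumption on circuits, we show that every connected graph with $N\geq2$ vertices and diameter $D$ is a contraction of the graph of a simple polytope with $O(D+\log N)$ facets. Both terms are necessary in the worst case. Finally, every compact geodesic space is a scaling limit of graphs of simple $4$-polytopes.
\end{abstract}

\section{Introduction}

Little is known about the large-scale shape of the graph of a polytope with a given number of facets. Its diameter is at most quasi-polynomial~\cite{KK} and can exceed the Hirsch bound~\cite{San}, but no polynomial upper bound is known. Combinatorial abstractions such as those of~\cite{EHRR,Kim} were introduced to find out which features of these graphs could lead to one.

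In Kim's framework~\cite{Kim}, a \emph{subset partition graph} (SPG) is a connected graph whose vertices are the classes of a partition of a family $\cA$ of $d$-sets of symbols. It has
\begin{itemize}
\item \emph{dimension reduction}, if for every set $F$ of symbols, the classes containing a superset of $F$ induce a connected or empty subgraph;
\item \emph{strong adjacency}, if two classes are adjacent exactly when they have members that share $d-1$ symbols;
\item \emph{end-point count}, if no $(d-1)$-set lies in three members of $\cA$; and
\item the \emph{singleton property}, if every class has one member.
\end{itemize}
The graph of a simple polytope has all four properties when each vertex is labelled by its facets. The first three survive the contraction of edges.

Hähnle~\cite{Hah} showed that every singleton SPG has a subdivision with the last three properties, on a number of symbols that is larger by a factor proportional to the maximum degree. His construction can destroy dimension reduction when the graph has cycles. He singled this out as an obstacle, and called for a study of the graph structures that matter for SPGs. Bogart and Kim~\cite{BK} later constructed paths of almost quadratic length with the first three properties. Passing from such an abstraction to an actual polytope is the last step of a strategy proposed in~\cite[Section~5]{Kim}.

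We ask which graphs can be obtained from polytopes with few facets. The graph of a polytope of dimension at least three has no vertex of degree two, so we cannot ask for a subdivision itself. We use two substitutes. Call a map between the vertex sets of two graphs \emph{nonexpansive} if it sends adjacent vertices to equal or adjacent vertices.

\begin{definition}
Let $\Gamma$ and $G$ be connected graphs and let $f\colon V(\Gamma)\to V(G)$ be nonexpansive and onto. Then $f$ is an \emph{$E$-approximation} if for all $a,b\in V(\Gamma)$,
\[ \dist_G(f(a),f(b))\leq\dist_\Gamma(a,b)\leq\dist_G(f(a),f(b))+E. \]
It is a \emph{contraction} if every fibre induces a connected subgraph and every edge of $G$ is the image of an edge.
\end{definition}

We write $G_\ell$ for the graph obtained from $G$ by replacing every edge by a path with $\ell$ edges. A Boolean circuit \emph{describes} $G$ if $V(G)\subseteq\{0,1\}^n$ and the circuit accepts exactly the pairs of strings that are adjacent vertices of $G$. Its size counts inputs and gates.

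Our main result, Theorem~\ref{thm:approx}, is a geometric counterpart of Hähnle's construction. If $G$ is connected, has diameter $D$ and is described by a circuit of size $s$, then the graph of a simple polytope with $O(nD^2\ell)+E$ facets has an $E$-approximation onto $G_\ell$, where $E$ is polynomial in $s$, $D$ and $\log\ell$. A polynomial value of $\ell$ thus makes the error much smaller than one subdivided edge. There is no restriction on cycles or degrees. For example, a polytope with $\mathrm{poly}(n)$ facets can look like a binary tree of depth $n$, or like an expander with $4^n$ vertices.

Theorem~\ref{thm:contract} needs no circuit. It gives one simple polytope with $O(n)$ facets that contracts onto \emph{every} connected graph with at most $2^n$ vertices and diameter at most $n$. Hence a connected graph with $N\geq2$ vertices and diameter $D$ underlies an SPG on $O(D+\log N)$ symbols with dimension reduction, strong adjacency and end-point count. Theorem~\ref{thm:four} shows that if the number of facets is unrestricted, dimension four suffices to approximate every compact geodesic space. None of these results improves the known lower bounds on diameters.

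There are earlier ways of placing a graph in a polytope. Kaibel and Schwartz~\cite{KS} encode the isomorphism type of an $N$-vertex graph in a polytope of dimension $N-1$. Cubes of dimension $O(\log N)$ contain all $N$-vertex graphs as minors, with sharp bounds in~\cite{BKT,HMS}. A minor, unlike a contraction, may discard unwanted edges, and so says nothing about distances. Black and Steiner~\cite{BS} cut a cube by a subset-sum hyperplane to prove that shortest paths on simple polytopes are hard to compute. We use such hyperplanes as well, in order to select chords of polygons.

\section{Obtaining a subdivision up to an additive error}\label{sec:approx}

Let $G$ be a connected graph of diameter $D\geq1$ with $V(G)\subseteq\{0,1\}^n$, described by a circuit of size $s$, and let $\ell\geq1$. We call a quantity \emph{small} if it is bounded by a fixed polynomial in $s$, $D$ and $\log(2\ell)$.

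A hyperplane that cuts a polygon creates a chord, and this single edge can join points that were far apart. Our construction has three steps.
\begin{enumerate}
\item We obtain $G_\ell$ from a grid by adding shortcuts, each of which changes one coordinate.
\item We realize the grid in a product of polygons, and find hyperplanes whose chords give these shortcuts and no harmful ones.
\item There are exponentially many hyperplanes. We encode them in the vertices of a few cubes.
\end{enumerate}

For the first step, put
\[ k=(D+1)n,\qquad m=2k+1,\qquad R=(D+1)\ell,\qquad L=2R, \]
and fix a vertex $v_0$ of $G$. Read a string $\sigma\in\{0,1\}^k$ as a list $v_1,\dots,v_{D+1}$ of $n$-bit strings. If $v_{i-1}$ and $v_i$ are equal or adjacent for every $i$, let $\gamma_\sigma\colon\{0,\dots,R\}\to V(G_\ell)$ follow this list from $v_0$, taking $\ell$ steps to traverse each edge and waiting for $\ell$ steps at each repetition. Otherwise let $\gamma_\sigma$ be constant at $v_0$. Every edge of $G$ is traversed by some $\gamma_\sigma$.

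For $X\in\{0,\dots,L\}^k$, let $\sigma(X)$ record which coordinates exceed $R$, and let $\rho(X)=\min_j|X_j-R|$. Write the points of the grid $B=\{0,\dots,L\}^m$ as $(X,X',z)$, and define $g\colon B\to V(G_\ell)$ by
\[
g(X,X',z)=\begin{cases}
\gamma_{\sigma(X)}\bigl(\min\{\rho(X),R-z\}\bigr)&\text{if }z\leq R,\\
\gamma_{\sigma(X')}\bigl(\min\{\rho(X'),z-R\}\bigr)&\text{if }z\geq R.
\end{cases}
\]
Both cases give $v_0$ when $z=R$. A \emph{type} is a pair $\tau=(i,e)$ with $1\leq i\leq m$ and $e\in\{0,L\}$. The \emph{jump} of type $\tau$ replaces the $i$-th coordinate of a point of $B$ by $e$. It is \emph{legal} at that point if it does not change the value of $g$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(a)] If $\|x-\tilde x\|_\infty\leq1$, then $g(x)$ and $g(\tilde x)$ are equal or adjacent.
\item[(b)] Every subdivided edge of $G_\ell$ is the image of a grid path with $\ell$ edges.
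\item[(c)] Two points with the same image are connected by at most $4m$ legal jumps, each used forwards or backwards.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) One case of the definition applies to both points, and the two minima differ by at most one. If the two strings $\sigma$ agree, we are done. Otherwise a relevant coordinate equals $R$ in one of the points. Then the minima are $0$ and at most $1$, and all walks start at $v_0$.

(b) Choose $\sigma$ such that $\gamma_\sigma$ traverses the edge. Put $z=0$ and $X_j=L\sigma_j$ for $j\geq2$, and move $X_1$ from $R$ to $L\sigma_1$. The image follows $\gamma_\sigma$.

(c) Let $x=(X,X',z)$. By the proof of (b), there is a $Y$, depending only on $g(x)$, with $\gamma_{\sigma(Y)}(\rho(Y))=g(x)$. Suppose $z\geq R$. Then $g$ does not depend on $X$, so two legal jumps per coordinate turn $X$ into $Y$. Now the jump of $z$ to $0$ is legal, and after it we can turn $X'$ into $Y$. We reach $(Y,Y,0)$. If $z\leq R$, we reach $(Y,Y,L)$ in the same way, and $(Y,Y,0)$ with one more jump. In both cases we use at most $4k+2=2m$ jumps.
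\end{proof}

For the second step, let $\Pi_L$ be the polygon with the $2L+2$ vertices
\[ (p,h)=\bigl(p,\ \pm(L^2+p(L-p))\bigr),\qquad p=0,\dots,L. \]
Its boundary consists of an upper chain, a lower chain and two vertical edges. Let $M$ be the polygon with vertices $(\xi,\zeta)=(t,t^2)$ for $t=0,\dots,4m$, and put
\[ Q=M\times(\Pi_L)^m. \]
A vertex of $Q$ has a \emph{mode} $t$ and a \emph{position} $(p_1,\dots,p_m)\in B$. We apply $g$ to vertices of $Q$ through their positions. The modes will keep hyperplanes of different types apart.

Give each of the $2m$ types $\tau=(i,e)$ its own odd mode $t_\tau$. With $C=8L^2$, define
\[
\theta_\tau=\zeta-2t_\tau\xi+t_\tau^2,\qquad
\omega_\tau=\begin{cases}h_i+Lp_i&\text{if }e=L,\\ h_i-Lp_i&\text{if }e=0,\end{cases}\qquad
\lambda_\tau=C^{m+1}\theta_\tau+\sum_{j\neq i}C^jp_j+\omega_\tau .
\]
On $Q$ we have $\theta_\tau\geq(\xi-t_\tau)^2$, with equality at the vertices, and $\omega_\tau$ varies by less than $C/2$. Let $W_\tau$ be the set of vertices of $Q$ that have mode $t_\tau$, have all $h_j$ positive, and have a position at which the jump $\tau$ is legal. The \emph{hyperplanes of type $\tau$} are
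\[ H_\tau(q)=\{\lambda_\tau=\lambda_\tau(q)-\tfrac12\},\qquad q\in W_\tau . \]
By integrality they contain no vertex of $Q$. If one of them meets a $2$-face of $Q$, the intersection is a segment that joins interior points of two edges. We call this segment a \emph{chord}. Two vertices of $Q$ are \emph{linked} if they are adjacent, or if they lie one on each of the two edges joined by a chord.

\begin{lemma}[Chord Lemma]\label{lem:chord}
\begin{enumerate}
\item[(a)] Hyperplanes of different types do not meet in $Q$. Each edge of $Q$ meets hyperplanes of at most one type, and the face $Q_0$ of mode $0$ meets none.
\item[(b)] Linked vertices have equal or adjacent images under $g$.
\item[(c)] Vertices with the same image are connected by $O(m^3)$ links.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $Q\cap H_\tau(q)$ we have $C^{m+1}\theta_\tau\leq L\sum_{j=1}^mC^j+C/2<C^{m+1}$. Thus $\theta_\tau<1$ and $|\xi-t_\tau|<1$, which proves the first claim. Since $\theta_\tau\geq1$ at the vertices of all other modes, a face that meets $H_\tau(q)$ has a vertex of mode $t_\tau$. No edge of $M$ joins two odd modes.

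(b) Every $2$-face of $Q$ is a product of two edges, a copy of $M$, or a copy of $\Pi_L$. For adjacent vertices, and for chords in faces of the first two kinds, Lemma~\ref{lem:grid}(a) applies. So let $H_\tau(q)$, with $\tau=(i,e)$, cut a copy $F$ of the $j$-th factor $\Pi_L$. If $j\neq i$, the chord is vertical. The two edges then lie over the same unit interval, and Lemma~\ref{lem:grid}(a) applies again.

Let $j=i$. On $F$, the function $\lambda_\tau-\omega_\tau$ is a constant multiple of $C$. As $\omega_\tau$ varies by less than $C/2$, this constant must be the same as at $q$. By uniqueness of expansions in base $C$, the face $F$ agrees with $q$ in all coordinates of the position other than the $i$-th, and the chord is given by $\omega_\tau=\omega_\tau(q)-\frac12$. By symmetry assume $e=L$. At the upper vertices, $\omega_\tau=L^2+2Lp-p^2$ is positive and strictly increasing in $p$. At the lower vertices, $\omega_\tau=p^2-L^2\leq0$. So the chord cuts off exactly the upper vertices with $p\geq p_i(q)$. One of its edges is the vertical edge at $p=L$, where $g$ has the value $g(q)$ because the jump is legal. The other has an end-point with the position of $q$. The claim follows from Lemma~\ref{lem:grid}(a).

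(c) The mode can be changed with $O(m)$ links. We claim that the same holds for the sign of any $h_j$. If $p_j\in\{0,L\}$, we use a vertical edge. Otherwise choose $i\neq j$, put $\tau=(i,L)$, and move to mode $t_\tau$, arriving at a vertex $q'$. The jump $\tau$ is trivially legal when $p_i=L$. Hence some $q\in W_\tau$ has the position of $q'$, except possibly in coordinate $i$. Then
\[ |\lambda_\tau(q')-\lambda_\tau(q)+\tfrac12|<C\leq C^j . \]
So $H_\tau(q)$ cuts the $j$-th polygon through $q'$ in a vertical chord at horizontal distance less than one from $q'$. This links $q'$ to its mirror image.

Thus $O(m^2)$ links connect any two vertices with the same position. A legal jump is performed by moving to the vertex $q\in W_\tau$ with the given position and using the chord described in~(b). Now apply Lemma~\ref{lem:grid}(c).
\end{proof}

The third step starts from the standard reduction of satisfiability to subset sum, which goes back to Karp~\cite{Karp}.

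\begin{lemma}\label{lem:cube}
For every type $\tau$ there are a small $r_\tau$ and an affine function $\mu_\tau$ on $[0,1]^{r_\tau}$, in which every variable has a non-zero coefficient, with the following properties. Some vertex of the cube has a value below the interval $\lambda_\tau(Q)$, and some vertex has a value above it. The values at vertices that fall in this interval are exactly the numbers $\lambda_\tau(q)-\frac12$ with $q\in W_\tau$.
\end{lemma}
\begin{proof}
Evaluating $g$ takes $D+1$ adjacency tests and arithmetic on numbers with $O(\log L)$ bits. So a small circuit of NAND gates decides whether a vector of non-negative integers, written in binary with $O(\log(mL))$ bits each, belongs to $W_\tau$. Introduce a $0/1$ variable for each input and each gate, and a slack variable for each gate. The equation $a+b+2c+u-3=0$ has a solution $u\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$. Add the equation $c-1=0$ for the output gate.

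Let $\nu(y)$ be the sum of the left-hand sides, weighted by distinct powers of $4$. On $0/1$ vectors these left-hand sides lie between $-3$ and $2$, so $\nu(y)=0$ only if all of them vanish. Moreover, $\nu$ is negative at the all-zero vector and positive at the all-one vector. The vector $q(y)$ encoded by the inputs is linear in $y$. Let $\Lambda$ be an integer that bounds $|\lambda_\tau|$ on $Q$ and on all encodable vectors. Then
\[ \mu_\tau(y)=(2\Lambda+1)\,\nu(y)+\lambda_\tau(q(y))-\tfrac12 \]
has the required values. Deleting variables with coefficient zero does not change them.
\end{proof}

We will use the following consequence twice. If a convex set $Z\subseteq Q$ meets no hyperplane of type $\tau$, then some edge of the cube \emph{spans} $Z$, meaning that its image under $\mu_\tau$ contains $\lambda_\tau(Z)$. Indeed, no vertex has its value in $\lambda_\tau(Z)$, so a path from a low vertex to a high vertex contains such an edge.

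Our polytope is
\[ P=\Bigl\{(q,(y_\tau)_\tau)\in Q\times\prod_\tau[0,1]^{r_\tau}\ :\ \mu_\tau(y_\tau)=\lambda_\tau(q)\text{ for all }\tau\Bigr\}. \]
By Lemma~\ref{lem:cube}, it projects onto $Q$.

\begin{lemma}\label{lem:edges}
The polytope $P$ is simple. Its vertices project into edges of $Q$. Each of its edges projects into an edge of $Q$ or onto a chord, and every chord is the projection of an edge.
\end{lemma}
\begin{proof}
Take a point of $P$, and let $F$ and $F_\tau$ be the faces that contain $q$ and $y_\tau$ in their relative interiors. Call $\tau$ \emph{active} if $F_\tau$ is a vertex. In that case $q$ lies on a hyperplane of type $\tau$. By the Chord Lemma, the number $\alpha$ of active types is $0$ or $1$. If $\tau$ is active, then $\lambda_\tau$ is not constant on $F$, since the hyperplane contains no vertex. If $\tau$ is inactive, then $\mu_\tau$ is not constant on $F_\tau$.

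The equations defining $P$ are therefore independent on $F\times\prod F_\tau$. Hence $P$ is a transversal section of a simple polytope, and is simple. Our point lies in the relative interior of a face of $P$ of dimension
\begin{equation}\label{eq:dim}
(\dim F-\alpha)+\sum_{\tau\text{ inactive}}(\dim F_\tau-1),
\end{equation}
where all terms are non-negative. At a vertex this gives $\dim F\leq1$. In the interior of an edge, either $\dim F\leq1$, or $\dim F=2$ and $\alpha=1$. In the second case the edge projects into a chord of $F$. It covers the chord, because its end-points project to the boundary of $F$ while $q$ is interior.

Conversely, take a chord of type $\tau$. Fix $y_\tau$ at a vertex with the corresponding value, and for every other type restrict $y$ to an edge that spans the chord. By~\eqref{eq:dim}, the resulting face is an edge of $P$.
\end{proof}

For each vertex $a$ of $P$, choose a vertex $\hat a$ of the smallest face of $Q$ that contains the projection of $a$, and put $f(a)=g(\hat a)$. By Lemmas~\ref{lem:edges} and~\ref{lem:chord}(b), the map $f$ is nonexpansive. It remains to bound distances in $P$ from above.

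\begin{lemma}\label{lem:fibre}
For every edge $F$ of $Q$, the face $P_F$ of $P$ lying over $F$ has diameter at most $E_0=\sum_\tau(r_\tau+1)^2$.
\end{lemma}
\begin{proof}
Suppose $F$ meets no hyperplane of type $\tau$. Then the image under $\mu_\tau$ of the relative interior of any face of the cube either contains $\lambda_\tau(F)$ or is disjoint from it. So the faces $F_\tau$ that occur are those of one hyperplane section of the cube, independently of all other choices. By the Chord Lemma this applies to all types but at most one. Thus $P_F$ is combinatorially a product of sections of cubes and one more factor. That factor is $F$ itself, or a hyperplane section of the box $F\times[0,1]^{r_\tau}$ for the exceptional type.

All coefficients of these hyperplanes are non-zero. It therefore suffices to show that $\{y:0\leq y_j\leq c_j,\ \sum_{j=1}^ry_j=\beta\}$ has diameter at most $\binom r2$. Every vertex maximizes a generic linear function, so it is obtained by filling the coordinates greedily in some order. Exchange two consecutive entries of the order. If the vertex changes, then only these two coordinates change and all others are at their bounds, so the new vertex is adjacent to the old one. Any two orders differ by at most $\binom r2$ such exchanges.
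\end{proof}

By Lemmas~\ref{lem:edges} and~\ref{lem:fibre}, vertices of $P$ that lie over linked vertices of $Q$ are at distance at most $2E_0+1$. Also, every vertex $a$ is within $E_0$ of every vertex over $\hat a$. Lemma~\ref{lem:chord}(c) now shows that vertices with the same image under $f$ are at distance at most $E_1=O(m^3E_0)$.

Restrict every $y_\tau$ to an edge that spans $Q_0$, and restrict $q$ to $Q_0$. This gives a face of $P$ that projects bijectively onto $Q_0$. The graph of $Q_0$ contains the grid $B$. By Lemma~\ref{lem:grid}(b), every subdivided edge of $G_\ell$ lifts to a path of the same length in $P$, and in particular $f$ is onto. A shortest path in $G_\ell$ consists of at most $D+2$ pieces of subdivided edges. Lifting them and joining the lifts gives
\[ \dist_P(a,b)\leq\dist_{G_\ell}(f(a),f(b))+(D+3)E_1 . \]
Finally, $P$ has dimension $2+\sum r_\tau$ and at most $4m+1+m(2L+2)+2\sum r_\tau$ facets, and each coefficient has a small number of bits. We have proved the following.

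\begin{theorem}\label{thm:approx}
Let $G$ be a connected graph of diameter $D\geq1$ with $V(G)\subseteq\{0,1\}^n$, described by a circuit of size $s$, and let $\ell\geq1$. There are a number $E$, bounded by a fixed polynomial in $s$, $D$ and $\log(2\ell)$, and a simple polytope $P$ such that:
\begin{enumerate}
\item $P$ has dimension at most $E$ and at most $O(nD^2\ell)+E$ facets.
\item $P$ has a rational description of size polynomial in $s$, $D$ and $\ell$.
\item The graph of $P$ has an $E$-approximation onto $G_\ell$.
\end{enumerate}
\end{theorem}

As an application, consider the expanders of Gabber and Galil~\cite{GG} with $\Theta(4^n)$ vertices. They have bounded degree, diameter $O(n)$ and circuits of size $\mathrm{poly}(n)$. Choose a polynomial $\ell$ with $E\leq\ell$. Then they embed with distortion at most $2$ in graphs of simple polytopes with $\mathrm{poly}(n)$ facets. Bounded-degree expanders on $N$ vertices need distortion $\Omega(\log N)$ to embed in $\ell_1$~\cite{LLR}. So the $\ell_1$-distortion of the graph of a simple polytope can grow as a fixed positive power of its number of facets.

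\section{A contraction construction}

Fix $n\geq1$, and let $G$ be any connected graph with at least two and at most $2^n$ vertices and with diameter at most $n$. Let $T$ be a breadth-first spanning tree of $G$. It has depth at most $n$ and diameter at most $2n$. We obtain $T$ from a cube and the remaining edges from chords. We use that contractions can be composed, and can be applied to one factor of a Cartesian product $\square$.

The first part of the next proof is Hähnle's row-by-row interpolation together with his localization argument~\cite{Hah}.

\begin{lemma}\label{lem:tree}
The graph of a cube whose dimension is $O(n)$ and depends only on $n$ contracts onto $T$.
\end{lemma}
\begin{proof}
By the Gilbert--Varshamov bound, we can give the vertices $v$ of $T$ binary words $c_v$ of length $O(n)$ with pairwise Hamming distance at least $2n$. We work in the cube whose points consist of three rows of this length, and put $s_v=(c_v,c_v,c_v)$. If $v$ has parent $u$, take a shortest path $Z_v$ from $s_u$ to $s_v$ that changes the first row, then the second, then the third. Label $s_v$ by $v$, and the other points of $Z_v$ by $u$.

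We claim that points $z\in Z_v$ and $z'\in Z_w$ with labels $a$ and $a'$ satisfy
\begin{equation}\label{eq:labels}
\dist_T(a,a')\leq\|z-z'\|_1 .
\end{equation}
This is clear if $v=w$, so let $v\neq w$. In some row, each of $z$ and $z'$ holds the word of an end-point of its tree edge. If these words differ, then $\|z-z'\|_1\geq2n$. Otherwise they belong to a common end-point. If this is the parent of both $v$ and $w$, it is also the label of both points. In the remaining case we may assume that it is $v$, the parent of $w$. Then $a'=v$, and $a$ is $v$ or its parent. If $a\neq v$, the third row of $z$ is not $c_v$. But $z'$ has third row $c_v$ or has two rows $c_w$, so $z\neq z'$. This proves~\eqref{eq:labels}.

For a vertex $t$ other than the root, let $U_t$ be the union of the Hamming balls of radius $\dist_T(t,a)$ around all points whose label $a$ lies in the subtree rooted at $t$. For the root, let $U_t$ be the whole cube. Each $U_t$ is connected, since the centres of its balls form a connected set. The set of the parent of $t$ contains $U_t$ and all its neighbours. If neither of $t,t'$ is an ancestor of the other, then $\dist_T(t,t')\geq2$, and~\eqref{eq:labels} shows that $U_t$ and $U_{t'}$ are at distance at least two. So the vertices $t$ with $y\in U_t$ form a path from the root to some vertex $\varphi(y)$, and $\varphi$ is nonexpansive.

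For $0\leq j\leq n$, send $(y,j)$ to the vertex of depth $\min\{j,\operatorname{depth}\varphi(y)\}$ on this path. This map is nonexpansive on the product of the cube with a path. The fibre of $t$ is the union of $U_t\times\{\operatorname{depth}t\}$ and $\varphi^{-1}(t)\times\{\operatorname{depth}t,\dots,n\}$, so it is non-empty and connected. As $T$ is a tree, every edge is attained. Finally, the path on $\{0,\dots,n\}$ is a contraction of the $(2n+1)$-cube under $y\mapsto\lfloor\|y\|_1/2\rfloor$, because two consecutive levels of a cube induce a connected graph.
\end{proof}

We identify vertices of a cube with sets. Next we need many distant vertices on one hyperplane. Taking a level set of a linear form as a constant weight code is an idea of Graham and Sloane~\cite{GS}.

\begin{lemma}\label{lem:sites}
There are $k=O(n)$ with $k>2n$, and positive integers $w_1,\dots,w_{2k},b$, with the following properties. Every set $y$ with $w\cdot y\leq b$ has at most $k$ elements. There are at least $4^n$ sets $c$ with $w\cdot c=b$, called \emph{sites}. Every site has $k$ elements, and distinct sites satisfy $|c\setminus c'|>4n$.
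\end{lemma}
\begin{proof}
Let $k=c_0n$ for a large integer constant $c_0\geq20$, and let $K=\lceil2^{1.9k}\rceil$. By the entropy bound, at most $2^{0.94k}$ subsets of $\{1,\dots,2k\}$ have size at most $4n$. For a uniformly random $\delta\in\{0,\dots,K-1\}^{2k}$, two distinct sets have the same $\delta$-sum with probability at most $1/K$. So for some $\delta$, all these subsets have distinct sums. Some value $\beta<kK$ is the sum of at least $\binom{2k}{k}/(kK)\geq4^n$ sets of size $k$.

Put $w_j=kK+\delta_j$ and $b=k^2K+\beta$. Sets with more than $k$ elements have weight above $b$, and sets with fewer have weight below $b$. For distinct sites, $c\setminus c'$ and $c'\setminus c$ have the same size and the same $\delta$-sum, so this size exceeds $4n$.
\end{proof}

Now put $L=4n+1$ and
\[ P'=\bigl\{(p,h,y)\in\Pi_L\times[0,1]^{2k}\ :\ w\cdot y+h/(2L^2)\leq b\bigr\}. \]
At the vertices of the product we have $0<|h|<2L^2$, so the hyperplane avoids them and $P'$ is simple. A vertex of the product is \emph{kept} if $w\cdot y<b$, or if $y$ is a site and $h<0$. Every other vertex of $P'$ lies on an edge of the product with exactly one kept end-point. Contract it into that end-point, and call the resulting graph $\Gamma$.

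The copies of $\Pi_L$ that are cut are those at the sites. Each site $c$ gives a \emph{special} edge of $\Gamma$, which joins the lower vertices with $p=0$ and $p=L$ over $c$. Every other edge of $\Gamma$ joins two kept vertices of an edge or of a cut quadrilateral. Along such an edge, $p$ and all numbers $|c\setminus y|$ change by at most one. For a cut square of the cube, this holds because its largest set is not kept.

A \emph{terminal} is a pair $(c,e)$ of a site $c$ and $e\in\{0,L\}$. Its \emph{radius} at a vertex of $\Gamma$ is
\[ \max\{|c\setminus y|,\ |p-e|\}. \]
At each vertex, at most one terminal has radius at most $2n$. For two terminals with the same site, this follows from $L>4n$. For distinct sites $c$ and $c'$, the bound $|y|\leq k$ would give $|c\setminus c'|\leq|c\setminus y|+|y\setminus c'|\leq|c\setminus y|+|c'\setminus y|\leq4n$, a contradiction.

Assign an edge of $G$ to each site so that every edge is used, and assign its two end-points to the two terminals of the site. Define $f\colon V(\Gamma\,\square\,T)\to V(G)$ as follows. If some terminal has radius $r\leq2n$ at $x$ and is assigned the vertex $u$, let $f(x,t)$ be the vertex nearest to $t$ in the ball of $T$ with centre $u$ and radius $r$. Otherwise let $f(x,t)=t$.

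\begin{lemma}\label{lem:contr}
The map $f$ is a contraction onto $G$.
\end{lemma}
\begin{proof}
The nearest point in a ball of a tree moves by at most one step when $t$ moves by one step or $r$ changes by one. For $r=2n$ it is $t$ itself. Consider a non-special edge of $\Gamma$. If some radius is less than $2n$ at one end, then the same terminal governs both ends. Otherwise $f(x,t)=t$ at both ends. Over a special edge, the radii of the two governing terminals are zero, and the image is the assigned edge of $G$. So $f$ is nonexpansive and attains every edge.

Let $f(x,t)=v$. We can move $t$ to $v$ along $T$ without leaving the fibre. Then we remove the elements of $y$ one at a time. This passes through kept vertices and decreases no radius, so we stay in the fibre. We arrive at $y=\emptyset$, where the whole polygon is kept and all radii exceed $2n$. This polygon, paired with $v$, is a connected subset of the fibre. Hence the fibre is connected.
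\end{proof}

The product of $P'$ with the cube of Lemma~\ref{lem:tree} depends only on $n$. Lemmas~\ref{lem:tree} and~\ref{lem:contr} thus give:

\begin{theorem}\label{thm:contract}
For every $n\geq1$ there is a simple polytope with $O(n)$ facets whose graph contracts onto every connected graph with at most $2^n$ vertices and diameter at most $n$. It is the intersection of a halfspace with the product of a polygon and a cube. In particular, $O(D+\log N)$ facets suffice for a connected graph with $N\geq2$ vertices and diameter $D$.
\end{theorem}

Neither term can be reduced in general. A polytope with at least $N$ vertices has at least $\log_2N$ facets. Next, suppose that a polytope contracts onto the cycle of length $2D+1$. Since the fibres are connected, some closed walk winds once around this cycle. The boundaries of the $2$-faces generate the integral cycle space of the graph, so one of them has non-zero winding number. It has at least $2D+1$ edges, and the polytope has at least that many facets. The same argument shows that no cube contracts onto a $5$-cycle.

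\section{A four-dimensional construction}

If we can afford one facet per shortcut, the cubes of Section~\ref{sec:approx} are not needed. Let $G$ be a connected graph with at least one edge, and let $\ell\geq2$. Choose a closed walk with $t$ steps that uses every edge. Let $\Pi$ be a polygon with vertices $0,\dots,t\ell-1$, and map them onto $G_\ell$ along the walk. Let $K$ be the number of pairs $0\leq i<j<t$ at which the walk visits the same vertex, and let $M$ be a polygon with $K+3$ vertices.

For the $c$-th pair $(i,j)$, choose an affine function $\theta_c\geq0$ on $M$ that vanishes only at the $c$-th vertex. Choose also a non-constant affine function $\omega_c$ on $\Pi$ that vanishes at the midpoints of the edges $[i\ell,i\ell+1]$ and $[j\ell,j\ell+1]$. Let $P$ be the part of $M\times\Pi$ where $\theta_c\geq\varepsilon\omega_c$ for all $c$. For small $\varepsilon>0$, the removed pieces have disjoint closures and the hyperplanes avoid all vertices, so $P$ is a simple $4$-polytope. The only copy of $\Pi$ cut by the $c$-th hyperplane is the one at the $c$-th vertex of $M$.

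Project each vertex of $P$ to $\Pi$, round midpoints down, and pass to $G_\ell$. An edge of $P$ either projects into an edge of $\Pi$, or is one of the $K$ chords, whose ends have the same image. So this map is nonexpansive.

Fix a copy of $\Pi$ that is not cut. Over every vertex of $\Pi$ lies a polygon with at most $2K+3$ sides. Hence every vertex of $P$ is within $O_G(1)$ of its rounded projection in the fixed copy, where $O_G(1)$ is independent of $\ell$. By means of the chords, any two preimages of a vertex of $G$ are within $O_G(1)$ of each other. Given two vertices of $P$, move each of them by at most $\ell$ steps along the fixed copy to such a preimage, and then lift a shortest path of $G$ edge by edge. This shows that the map is a $(4\ell+O_G(1))$-approximation onto $G_\ell$.

Every compact geodesic space is a Gromov--Hausdorff limit of finite metric graphs~\cite[Section~7.5]{BBI}. After making the edge lengths rational and subdividing, we may assume that all edges have the same length $\delta$, as small as we wish. Scale the graph of $P$ by $\delta/\ell$. For large $\ell$ it is within $O(\delta)$ of the metric graph, and we obtain:

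\begin{theorem}\label{thm:four}
Every compact geodesic metric space is a Gromov--Hausdorff limit of rescaled graphs of simple $4$-polytopes.
\end{theorem}

\section{Discussion}

The circuit hypothesis of Theorem~\ref{thm:approx} is one that polytopes satisfy themselves. Name the vertices of a rational simple polytope by their sets of facets. Linear algebra then gives a circuit for its graph whose size is polynomial in the size of the description. So, among graphs of polynomial diameter, polytopes with short descriptions and graphs with small circuits yield the same metric spaces, up to scaling and an inverse polynomial relative error. At this resolution, convexity imposes no further restriction.

Our results differ from Hähnle's transformation in two respects. We do not retain the labels of the given SPG, and the number of symbols depends on the diameter. By the bound of Kalai and Kleitman, some such dependence is unavoidable for inputs like his exponentially long spindles. Even inputs with dimension reduction cannot always be handled with linearly many facets. Join the two ends of the path of length $\Omega(n^2/\log n)$ on $n$ symbols from~\cite{EHRR}. The resulting cycle has dimension reduction, but by the argument after Theorem~\ref{thm:contract}, a polytope that contracts onto it has $\Omega(n^2/\log n)$ facets.

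It remains to decide how far the factor $nD^2$ in Theorem~\ref{thm:approx} can be reduced. It is also open whether the dependence on $D$ can be removed for trees with dimension reduction, in the sense that each such SPG on $n$ symbols is, as a graph, a contraction of a polytope with $\mathrm{poly}(n)$ facets. Already for paths, this would transfer every lower bound on the diameter of these abstractions to polytopes, with a polynomial loss in the number of facets.

\small
\begin{thebibliography}{EHRR10}

\bibitem[BBI01]{BBI} D.~Burago, Y.~Burago and S.~Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem[BK18]{BK} T.~C. Bogart and E.~D. Kim. Superlinear subset partition graphs with dimension reduction, strong adjacency, and endpoint count. \emph{Combinatorica} 38, 2018. arXiv:1409.7133.

\bibitem[BKT25]{BKT} I.~Benjamini, O.~Kalifa and E.~Tzalik. Hypercube minor-universality. arXiv:2501.13730, 2025.

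\bibitem[BS26]{BS} A.~E. Black and R.~Steiner. Finding short paths on simple polytopes. arXiv:2603.05482, 2026.

\bibitem[EHRR10]{EHRR} F.~Eisenbrand, N.~Hähnle, A.~Razborov and T.~Rothvoß. Diameter of polyhedra: limits of abstraction. \emph{Math. Oper. Res.} 35:786--794, 2010.

\bibitem[GG81]{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.} 22:407--420, 1981.

\bibitem[GS80]{GS} R.~L. Graham and N.~J.~A. Sloane. Lower bounds for constant weight codes. \emph{IEEE Trans. Inform. Theory} 26:37--43, 1980.

\bibitem[Häh12]{Hah} N.~Hähnle. Constructing subset partition graphs with strong adjacency and end-point count properties. arXiv:1203.1525, 2012.

\bibitem[HMS+25]{HMS} E.~Hogan, L.~Michel, A.~Scott, Y.~Tamitegama, J.~Tan and D.~Tsarev. Tight bounds for hypercube minor-universality. arXiv:2502.06629, 2025.

\bibitem[Kar72]{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

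\bibitem[Kim11]{Kim} E.~D. Kim. Polyhedral graph abstractions and an approach to the Linear Hirsch Conjecture. arXiv:1103.3362, 2011.

\bibitem[KK92]{KK} G.~Kalai and D.~J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.} 26:315--316, 1992.

\bibitem[KS01]{KS} V.~Kaibel and A.~Schwartz. On the complexity of polytope isomorphism problems. arXiv:math/0106093, 2001.

\bibitem[LLR95]{LLR} N.~Linial, E.~London and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15:215--245, 1995.

\bibitem[San12]{San} F.~Santos. A counterexample to the Hirsch conjecture. \emph{Ann. of Math.} 176:383--412, 2012.

\end{thebibliography}
\end{document}
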